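\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\KL}[2]{D_{\mathrm{KL}}\left(#1\,\|\,#2\right)}
\newcommand{\kl}[2]{\mathrm{kl}(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Steering to Exact Fairness without Parametric Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
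\maketitle

\begin{abstract}
A data distribution is \emph{ideal} if its Bayes optimal classifier is exactly fair for every cost matrix. Sharma, Deshpande, Bhattacharyya and Shah asked for the ideal distribution nearest to a given one in KL divergence. Their main theorem minimizes over a subfamily of the ideal Gaussian distributions. We minimize over all ideal distributions.

We reduce the problem to a convex one, with no parametric assumption, and identify its unique solution under a mild regularity condition. We then give a randomized algorithm whose output is exactly ideal and has divergence at most $(1+\eps)\OPT+\eps$. For Gaussian data with a fixed number of classes, its running time is polynomial in the dimension, the number of groups, the logarithm of the conditioning, and $1/\eps$. Base rates may differ, and one may either keep a reference group fixed or change every group. In the setting of the earlier theorem, apart from degenerate cases, the optimum is never Gaussian. Its divergence can be arbitrarily small while that of every ideal Gaussian distribution is arbitrarily large.
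\end{abstract}

\section{Introduction}

A classifier may be unfair because the best possible prediction on its data is unfair. Better training does not help in that case, and it is natural to ask how little the data must change for optimal prediction to become fair. Fair pre-processing studies questions of this kind. Kamiran and Calders \cite{kc} reweight examples by label and group, and Calmon et al.\ \cite{calmon} optimize a randomized transformation of the data. Dutta et al.\ \cite{dutta} minimize KL divergence subject to equal Chernoff information across groups. Zeng et al.\ \cite{zeng} resample so that the Bayes classifier for one fixed loss meets a disparity constraint.

Sharma, Deshpande, Bhattacharyya and Shah \cite{sdbs} require exact fairness for all cost-sensitive risks at once. They call such a distribution ideal and pose the problem of finding the nearest one. Their main result \cite[Theorem 4.1]{sdbs} concerns two classes and two groups with equal base rates and Gaussian features, where only one group is changed. It minimizes over the Gaussian distributions that satisfy a sufficient condition for being ideal. When all groups may change, they treat univariate Gaussians by a line search over a non-convex function. They describe the general problem as intractable, and we know of no later solution.

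We show that the problem becomes convex once the output is allowed to leave the parametric family. A distribution is ideal when its vector of class probabilities has the same law in every group. For a finitely supported target law, the best steering divides the feature space among the target probability vectors. This division is the equilibrium of a Fisher market, and it can be learned from samples. The optimum may put weight on events that are exponentially rare in the data, so we sample from geometric mixtures of the class densities. For Gaussian classes these mixtures are again Gaussian.

Equalizing the laws of scores by optimal transport is an established form of post-processing \cite{jiang,chzhen,kwegyir,xian}, and transport is also used to repair features \cite{barrio}. Post-processing leaves the feature distribution fixed. Here that distribution is optimized together with the labels, which leads to an entropy-transport problem \cite{lms} and a semi-unbalanced barycenter \cite{gazdieva}. Our structure theorem uses Gangbo's variational argument \cite{gangbo}, with a functional similar to that of moment measures \cite{cek}, and the usual approximation of couplings by maps \cite{pratelli}. The market program is due to Eisenberg and Gale \cite{eg}, and its transport form to Shmyrev \cite{shmyrev}. Markets with a continuum of goods and their sampled versions are studied in \cite{gk,lgk}. Our contribution is the reduction of the steering problem to these tools, the resulting guarantees, and the comparison with Gaussian steering.

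\subsection{Our Results}
\begin{itemize}
\item For any numbers of classes and groups and arbitrary base rates, the distance to the set of all ideal distributions is the value of a convex program. Under a regularity condition the nearest ideal distribution is unique and is determined by one convex function per group (Theorem \ref{thm:structure}).
\item For a fixed number of classes, we efficiently find an exactly ideal distribution with divergence at most $(1+\eps)\OPT+\eps$ when one group is kept fixed (Theorem \ref{thm:affirmative}), and at most $\OPT+\eps$ when all groups change (Theorem \ref{thm:all}). For Gaussian data the time is polynomial in the input size and $1/\eps$ (Corollary \ref{cor:gaussian}).
\item On every non-degenerate instance of \cite[Theorem 4.1]{sdbs} that is not already ideal, the optimum is strictly closer than every ideal Gaussian distribution. The gap is unbounded, both additively and multiplicatively (Proposition \ref{prop:gap}).
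\end{itemize}

\section{Problem Setup and Preliminaries}

Let $(X,A,Y)\sim D$, where $X$ lies in a standard Borel space $\X$, the group $A$ takes $m$ values, and the label $Y$ takes $k\ge2$ values. Let $\Delta$ be the simplex of probability vectors on the labels. For a group $a$ we use the following notation:
\begin{itemize}
\item $\pi_a=\Pr(A=a)>0$, and $D_a$ and $P_a$ are the laws of $(X,Y)$ and of $X$ given $A=a$;
\item $\eta_a(x)\in\Delta$ is the \emph{posterior}, with entries $\eta_{a,y}(x)=\Pr(Y=y\mid X=x,A=a)$;
\item $\rho_a$ is the \emph{posterior law}, that is, the law of $\eta_a(X)$ under $P_a$. Its mean $r_a$ is the vector of \emph{base rates}.
\end{itemize}
We assume that each $P_a$ has no atoms and that all entries of $\eta_a$ are positive. Neither assumption is imposed on the steered distribution $\tilde D$, whose corresponding quantities carry a tilde. For $s,t\in\Delta$, write $H(s)=-\sum_y s_y\log s_y$ and $\kl{s}{t}=-H(s)-\ip{s}{\log t}$.

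A classifier $h(X,A)$ satisfies \emph{demographic parity} if $\Pr(h=y\mid A=a)$ does not depend on $a$, for every $y$. It satisfies \emph{equal opportunity} if the same holds for $\Pr(h=y\mid Y=y,A=a)$, for every $y$. It satisfies \emph{equalized odds} if this holds for $\Pr(h=y'\mid Y=y,A=a)$, for all $y,y'$.

For a cost matrix $C\in\R^{k\times k}$, the Bayes optimal classifier $h_C(x,a)$ predicts a label $i$ that minimizes $(C\eta_a(x))_i$. Ties go to the first such label.

\section{Ideal Distributions and Posterior Laws}\label{sec:ideal}

\begin{definition}[\cite{sdbs}]
A distribution is \emph{ideal} for a fairness criterion if $h_C$ satisfies that criterion for every $C\in\R^{k\times k}$.
\end{definition}

The next statement is a version of Blackwell's principle that an experiment is determined by the law of its posterior \cite{blackwell}. It is proved in Appendix \ref{app:ideal}.

\begin{proposition}\label{prop:ideal}
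A distribution $\tilde D$ is ideal for demographic parity if and only if $\tilde\rho_a$ is the same for all $a$. In that case it is also ideal for equal opportunity and equalized odds.

Conversely, let $\tilde D$ have positive base rates and be ideal for equal opportunity. Suppose that its base rates agree across groups, or that some $\tilde\rho_b$ gives positive mass to the interior of $\Delta$. Then $\tilde\rho_a$ is the same for all $a$.
\end{proposition}

From now on, \emph{ideal} means that all groups have the same posterior law.

\begin{remark}
The parametric conditions of \cite[Proposition 3.2]{sdbs} give equal base rates. They also make the map $x\mapsto\mu_{ia'}+\Sigma_{ia'}^{1/2}\Sigma_{ia}^{-1/2}(x-\mu_{ia})$ carry every class $\Nor(\mu_{ja},\Sigma_{ja})$ of group $a$ to the same class of group $a'$. So they imply that the distribution is ideal. They are not necessary, even in one dimension. With equal base rates, a group with classes $\Nor(0,1),\Nor(1,1)$ and a group with classes $\Nor(0,1),\Nor(-1,1)$ have the same posterior law. This reflection is missing from \cite[Proposition 3.3]{sdbs}.
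\end{remark}

\section{Finding the Nearest Ideal Distribution}\label{sec:nearest}

We keep the group proportions $\pi_a$ fixed, as in \cite{sdbs}, and study
\[
\OPT=\inf\left\{\KL{\tilde D}{D}\;:\;\tilde D\text{ is ideal, with common posterior law in }\V\right\}.
\]
We consider three choices of $\V$.
\begin{itemize}
\item \emph{Affirmative action.} A reference group $a_0$ is left unchanged, and $\V=\{\rho_{a_0}\}$.
\item \emph{Prescribed base rates.} All groups may change, and $\V$ consists of the laws with a given positive mean $r$. If $r_a=r$ for all $a$, this says that the law of $(Y,A)$ is unchanged.
\item \emph{Free base rates.} All groups may change, and $\V$ consists of all laws on $\Delta$.
\end{itemize}
By Proposition \ref{prop:ideal}, the first two problems are the same for all three fairness criteria. They include the settings of Theorem 4.1 and Proposition 4.3 of \cite{sdbs}. The third is the problem for demographic parity.

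For a probability measure $\gamma$ on $\Delta\times\X$ with marginals $\gamma_S$ and $\gamma_X$, define
\[
G_a(\gamma)=\KL{\gamma_X}{P_a}+\int\kl{s}{\eta_a(x)}\,d\gamma(s,x),
\qquad
U_a(\nu)=\inf_{\gamma\,:\,\gamma_S=\nu}G_a(\gamma).
\]
The functional $G_a$ is convex, and hence so is $U_a$. Call group $a$ \emph{regular} if $\rho_a$ has a density on $\Delta$, or if $k=2$ and $\rho_a$ has no atoms.

\begin{theorem}\label{thm:structure}
For each of the three choices of $\V$,
\begin{equation}\label{eq:value}
\OPT=\min_{\nu\in\V}\sum_a\pi_aU_a(\nu).
\end{equation}
If every group that may change is regular, then exactly one distribution $D^*$ attains $\OPT$. For each such group there is a convex function $f_a:\R^k\to\R$ such that, almost everywhere,
\begin{equation}\label{eq:form}
\frac{dP_a^*}{dP_a}(x)=\exp f_a(\log\eta_a(x)),
\qquad
\eta_a^*(x)=\nabla f_a(\log\eta_a(x)).
\end{equation}
\end{theorem}

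To compute a solution we use finitely supported targets. For $s\in\Delta$, define the \emph{tilted law} $g_{a,s}$ and its normalizing constant by
\[
dg_{a,s}=e^{c_a(s)-\kl{s}{\eta_a}}\,dP_a,
\qquad
c_a(s)=-\log\int e^{-\kl{s}{\eta_a}}\,dP_a .
\]
This is the normalized geometric mixture of the class-conditional densities, with exponents $s_y$. If $\nu$ puts mass $\nu_i$ on distinct points $s_1,\dots,s_n$, let
\[
C_a(\nu)=\sum_i\nu_i\big(c_a(s_i)+\log\nu_i\big),
\qquad
W_a(\nu)=\inf_{\phi}\sum_i\nu_i\log\frac{1}{\int\phi_i\,dg_{a,s_i}} .
\]
The infimum is over \emph{allocations}, that is, measurable functions $\phi_i\ge0$ with $\sum_i\phi_i=1$. Terms with $\nu_i=0$ are omitted. This is the Eisenberg--Gale program for a market in which buyer $i$ has budget $\nu_i$ and values subsets of $\X$ by $g_{a,s_i}$.

\begin{proposition}\label{prop:market}
For such $\nu$, we have $U_a(\nu)\ge C_a(\nu)+W_a(\nu)$. Conversely, let $L_1,\dots,L_n$ partition $\X$, with $g_{a,s_i}(L_i)>0$ whenever $\nu_i>0$. Define $\tilde D_a$ by the rule
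\begin{equation}\label{eq:sampler}
\text{draw } i\sim\nu,\quad\text{then independently draw } X\sim g_{a,s_i}(\,\cdot\mid L_i)\text{ and } Y\sim s_i .
\end{equation}
Then $\tilde D_a$ has posterior law exactly $\nu$, and
\[
\KL{\tilde D_a}{D_a}=C_a(\nu)+\sum_i\nu_i\log\frac1{g_{a,s_i}(L_i)} .
\]
\end{proposition}

An imperfect partition therefore increases the divergence but does not affect fairness.

\paragraph{Access to the data.}
We assume that we can evaluate $\eta_a$, and also a statistic $\xi:\X\to[0,1]$ whose law under each $P_a$ has no atoms. We know the $\pi_a$ and a number $M\ge3$ such that
\begin{equation}\label{eq:M}
\int\sum_y\log\frac1{\eta_{a,y}}\,dg_{a,s}\le M\qquad\text{for all } a\text{ and } s .
\end{equation}
In addition we assume one of the following.
\begin{itemize}
\item[(T)] We can sample from every $g_{a,s}$ and evaluate $c_a(s)$.
\item[(S)] We can sample from every $P_a$, and we know $\beta>0$ with $\int\min_y\eta_{a,y}\,dP_a\ge\beta$ for all $a$.
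\end{itemize}
Model (T) suits exponential families, as Section \ref{sec:gaussian} explains. Model (S) is access to samples with soft labels, as in \cite{soft}. We count oracle calls, random draws and real arithmetic operations, including $\exp$ and $\log$. An algorithm is \emph{efficient} if this count is polynomial in $m$ and $(k\eps^{-1}\log M)^k$, and in model (S) also in $1/\beta$. A prescribed $r$ is taken to be rational, and its bit length also enters polynomially. Throughout, $0<\eps<1/2$.

Both of our algorithms output points $s_1,\dots,s_n\in\Delta$ and numbers $\alpha_a,b_{a1},\dots,b_{an}$. These define the regions
\begin{equation}\label{eq:regions}
L_{ai}=\left\{x\;:\;i\text{ is the first maximizer of } j\mapsto\ip{s_j}{\log\eta_a(x)}+b_{aj}+\alpha_a\,j\,\xi(x)\right\}.
\end{equation}
The last term is small and serves only to break ties. All results of this section are proved in Appendix \ref{app:nearest}.

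\subsection{Affirmative Action}

Here the target law $\rho_{a_0}$ is usually continuous. The algorithm divides $\Delta$ into small explicit bins $B_i$ with representatives $s_i$, and we put $\nu_i=\rho_{a_0}(B_i)$. The features of a group $a\ne a_0$ are drawn as in \eqref{eq:sampler}. The index $i$ can be drawn exactly, by binning the posterior of one sample from the reference group.

On $L_{ai}$, the new posterior is $T_{ai}(x)$, where $T_{ai}$ is any measurable map that carries $g_{a,s_i}(\cdot\mid L_{ai})$ to $\rho_{a_0}(\cdot\mid B_i)$. One such map applies the conditional distribution function of $\xi$, which gives a uniform variable, and uses that variable as the seed of a sampler for $\rho_{a_0}(\cdot\mid B_i)$. For two classes the second step can be a quantile function. The guarantee holds for every choice of these maps, so they require no optimization.

\begin{theorem}\label{thm:affirmative}
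For affirmative action, an efficient randomized algorithm outputs bins and regions \eqref{eq:regions} with the following property. With probability at least $1-\eps$, the resulting $\tilde D$ is exactly ideal, leaves group $a_0$ unchanged, and satisfies
\[
\KL{\tilde D}{D}\le(1+\eps)\,\OPT+\eps .
\]
\end{theorem}

For labels $\{0,1\}$, the exact optimum is a reweighting given by a scalar equation, whatever the dimension of the features. Let $z_a=\log(\eta_{a,1}/\eta_{a,0})$ be the logit, and put $\lambda_a(B)=\Pr(z_a(X)\in B,\,Y=0\mid A=a)$. Let $Q$ be the quantile function of $\eta_{a_0,1}(X)$ in the reference group.

\begin{corollary}[Two classes]\label{cor:binary}
Suppose that $k=2$ and that all groups $a\neq a_0$ are regular. For each of them there is a convex $F_a:\R\to\R$ with
\[
\int e^{F_a}\,d\lambda_a=1,
\qquad
F_a'(z)=Q\left(\int_{-\infty}^ze^{F_a}\,d\lambda_a\right)\quad\text{for $\lambda_a$-almost every } z .
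\]
At logit $z$, the optimum $D^*$ reweights negative examples by $e^{F_a(z)}(1-F_a'(z))$ and positive examples by $e^{F_a(z)-z}F_a'(z)$.
\end{corollary}

The new probability of the positive class is $F_a'(z)$. It is nondecreasing in $z$, so optimal steering never reverses the ranking within a group.

\subsection{Changing All Groups}

When all groups may change, the common posterior law can be chosen with finite support, and the error becomes purely additive.

\begin{theorem}\label{thm:all}
For prescribed or free base rates, an efficient randomized algorithm outputs a law $\nu\in\V$ on $n$ points and regions \eqref{eq:regions}. With probability at least $1-\eps$, the distribution $\tilde D$ defined by \eqref{eq:sampler} is exactly ideal and satisfies
\[
\KL{\tilde D}{D}\le\OPT+\eps .
\]
An exact sample from $\tilde D$ then takes at most $4n$ draws from the tilted laws in expectation.
\end{theorem}

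\section{Case Study: Gaussian Distributions}\label{sec:gaussian}

Suppose that the classes of group $a$ belong to an exponential family with natural parameters $\theta_{ya}$ and log-partition function $\Lambda$. Then $g_{a,s}$ is the member with parameter $\sum_ys_y\theta_{ya}$, and
\[
c_a(s)=\kl{s}{r_a}+\sum_ys_y\Lambda(\theta_{ya})-\Lambda\Big(\sum_ys_y\theta_{ya}\Big).
\]
So model (T) applies whenever we can sample from the family and evaluate $\Lambda$. For Gaussians this gives the following.

\begin{corollary}\label{cor:gaussian}
Fix $k$. Let $X\mid Y=y,A=a\sim\Nor(\mu_{ya},\Sigma_{ya})$ in $\R^d$, and let $\kappa\ge2$ bound all of $\|\mu_{ya}\|$, $\|\Sigma_{ya}\|$, $\|\Sigma_{ya}^{-1}\|$ and $1/r_{a,y}$. Then the algorithms of Theorems \ref{thm:affirmative} and \ref{thm:all} run in time polynomial in $d$, $m$, $\log\kappa$ and $1/\eps$, and in the bit length of $r$ if it is prescribed.
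\end{corollary}

The same holds for log-normal features, because a bijection of $\X$ preserves divergences and posterior laws. We next compare the optimum with what Gaussian steering can achieve.

\begin{proposition}\label{prop:gap}
Consider affirmative action in the setting of \cite[Theorem 4.1]{sdbs}: two classes, two groups, Gaussian class-conditional laws, equal base rates, and group $1$ unchanged. Call a feasible $\tilde D$ \emph{Gaussian} if its class-conditional laws are Gaussian.
\begin{enumerate}
\item[(a)] Suppose that $D$ is not ideal and that the two classes have different laws in each group. Then every feasible Gaussian $\tilde D$ has $\KL{\tilde D}{D}>\OPT$.
\item[(b)] For all $\eps,K>0$ there is an instance with $\OPT\le\eps$ on which every feasible Gaussian $\tilde D$ has $\KL{\tilde D}{D}\ge K$.
\end{enumerate}
\end{proposition}

Both parts cover all ideal Gaussian distributions, including those allowed in \cite{sdbs}. In the example for (b), the label affects the mean in one group and the variance in the other. The two groups are almost equally predictable at every threshold, although their parameters are far apart. The proofs are in Appendix \ref{app:gaussian}.

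\section{Discussion and Future Work}

The nearest ideal distribution is governed by the posterior laws, which live on a simplex of dimension $k-1$. This is why the dimension of the features enters our bounds only through the cost of sampling and through $\log M$.

Our algorithms are exponential in the number of classes. They are also polynomial in $1/\eps$, whereas a finite convex program can usually be solved in time polynomial in $\log(1/\eps)$. Their output is a reweighting of the data and is generally not an affine image of it. If an application requires a Gaussian output, \eqref{eq:value} gives a lower bound on the cost. We leave open the complexity of finding the nearest ideal distribution among all Gaussian ones.

\appendix

\section{Proofs for Section \ref{sec:ideal}}\label{app:ideal}

\begin{proof}[Proof of Proposition \ref{prop:ideal}]
We omit tildes. Write $h_C(x,a)=\chi_C(\eta_a(x))$, where $\chi_C(s)$ is the first minimizer of $(Cs)_i$. Then
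\[
\Pr(h_C=i,\,Y=y\mid A=a)=\int_{\{\chi_C=i\}}s_y\,d\rho_a(s).
\]
Hence equal posterior laws imply all three criteria.

For the converses, fix a label $y$ and a vector $v\in\R^k$. Let row $y$ of $C$ be $v$, and let the other rows be zero. The set $\{\chi_C=y\}$ is $\{\ip vs\le0\}$ if $y$ is the first label, and $\{\ip vs<0\}$ otherwise. Since $\sum_js_j=1$, we obtain in this way all closed, or all open, affine half-spaces in $\Delta$. By the Cram\'er--Wold theorem, either family determines a probability measure. So if the distribution is ideal for demographic parity, $\rho_a$ does not depend on $a$. If it is ideal for equal opportunity, then
\[
s_y\,\rho_a(ds)=\frac{r_{a,y}}{r_{b,y}}\,s_y\,\rho_b(ds)\qquad\text{for all } a,b,y .
\]
When the base rates agree, summing over $y$ gives $\rho_a=\rho_b$. Suppose instead that $\rho_b$ gives positive mass to the interior of $\Delta$. On the interior, $\rho_a=(r_{a,y}/r_{b,y})\rho_b$ for every $y$. The ratio therefore does not depend on $y$, so it equals $1$, and we are in the previous case.
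\end{proof}

\section{Proofs for Section \ref{sec:nearest}}\label{app:nearest}

Given $\tilde D$, let $\gamma_a$ be the law of $(\tilde\eta_a(X),X)$ under $\tilde P_a$. Its first marginal is $\tilde\rho_a$, and the chain rule for KL divergence gives
\begin{equation}\label{eq:chain}
\KL{\tilde D_a}{D_a}=G_a(\gamma_a),
\qquad
\KL{\tilde D}{D}=\sum_a\pi_aG_a(\gamma_a).
\end{equation}
We omit the index $a$ when working within one group.

\subsection{The Structure of the Optimum}

Let $\mathcal F$ be the set of convex functions $f:\R^k\to\R$ such that $f(\theta)-f(\theta')\le\max_y(\theta_y-\theta'_y)$ for all $\theta,\theta'$. Such a function satisfies $f(\theta+t\mathbf 1)=f(\theta)+t$ and
\begin{equation}\label{eq:sandwich}
\min_y\theta_y\le f(\theta)-f(0)\le\max_y\theta_y .
\end{equation}
Its convex conjugate $f^*$ is at least $-f(0)$ everywhere and is $+\infty$ outside $\Delta$.

If the group is regular, every $f\in\mathcal F$ is differentiable at $\log\eta(x)$ for $P$-almost every $x$. Indeed, $f(\theta)-\theta_k$ is a convex function of the $k-1$ differences $\theta_y-\theta_k$. Its points of non-differentiability form a Lebesgue null set, which is countable when $k=2$.

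\begin{lemma}\label{lem:one}
Fix a regular group and a law $\nu$ on $\Delta$. Then $U(\nu)$ is finite and is attained by exactly one $\gamma$. For some $f\in\mathcal F$, this $\gamma$ is the law of $(\nabla f(\log\eta(X)),X)$ under $X\sim e^{f(\log\eta)}P$.
\end{lemma}

\begin{proof}
\emph{Choice of $f$.} On $\mathcal F$ consider
\[
\Psi(f)=\log\int e^{f(\log\eta)}\,dP+\int f^*\,d\nu .
\]
Adding a constant to $f$ does not change $\Psi$. By the Arzel\`a--Ascoli theorem, $\{f\in\mathcal F:f(0)=0\}$ is compact under locally uniform convergence. On this set the first term is continuous, by \eqref{eq:sandwich} and dominated convergence. The second term is lower semicontinuous by Fatou's lemma, because $f^*(s)\ge0$ is a supremum of continuous functions of $f$. Also, $\Psi$ is finite at $f(\theta)=\max_y\theta_y$. So $\Psi$ has a minimizer $f$, and $f^*$ is $\nu$-integrable. Add a constant to $f$ so that $P^*=e^{f(\log\eta)}P$ is a probability measure.

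\emph{The first marginal.} For a continuous function $\psi$ on $\Delta$ and $t\in\R$, put
\[
f_t(\theta)=\max_{s\in\Delta}\big\{\ip s\theta-f^*(s)-t\psi(s)\big\}.
\]
Then $f_t\in\mathcal F$, $f_0=f$, $|f_t-f|\le|t|\,\|\psi\|_\infty$, and $f_t^*\le f^*+t\psi$ on $\Delta$. If $f$ is differentiable at $\theta$, the maximizer for $t=0$ is unique and equals $\nabla f(\theta)$. By compactness and upper semicontinuity, maximizers for $t$ converge to it as $t\to0$. Hence $\partial_tf_t(\theta)|_{t=0}=-\psi(\nabla f(\theta))$. Now
\[
\Psi(f)\le\Psi(f_t)\le\log\int e^{f_t(\log\eta)}\,dP+\int f^*\,d\nu+t\int\psi\,d\nu,
\]
with equality at $t=0$. The right side is differentiable at $0$ by dominated convergence, so its derivative there vanishes. This gives $\int\psi(\nabla f(\log\eta))\,dP^*=\int\psi\,d\nu$. Thus the coupling $\gamma^*$ described in the statement has first marginal $\nu$.

\emph{Optimality.} Let $\Xi(s,x)=f^*(s)+f(\log\eta(x))-\ip{s}{\log\eta(x)}$. By the Fenchel--Young inequality, $\Xi\ge0$, with equality exactly when $s$ is a subgradient of $f$ at $\log\eta(x)$. In particular $\Xi=0$ almost surely under $\gamma^*$. The function $f(\log\eta)$ is bounded above, so $f(\log\eta)e^{f(\log\eta)}$ is bounded. These two facts give $G(\gamma^*)<\infty$.

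Let $\gamma$ be any coupling with $\gamma_S=\nu$ and $G(\gamma)<\infty$. Then $\ip s{\log\eta}$ is $\gamma$-integrable. So is $f(\log\eta)$, which is bounded above and is at least $\ip s{\log\eta}-f^*(s)$. Expanding the definitions gives
\[
G(\gamma)=-\int(H+f^*)\,d\nu+\int\Xi\,d\gamma+\KL{\gamma_X}{P^*}.
\]
The last two terms are nonnegative, and both vanish if and only if $\gamma=\gamma^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
\emph{The minimum exists.} Pushing a coupling forward by $(s,x)\mapsto(s,\eta_a(x))$ does not increase its cost, by the data processing inequality. Conversely, a coupling of $(s,t)$ with finite cost lifts to one of equal cost, by drawing $x$ from $P_a(\cdot\mid\eta_a=t)$. So $U_a$ is unchanged if $(\X,P_a,\eta_a)$ is replaced by $(\Delta,\rho_a,\mathrm{id})$. On the weakly compact set of laws on $\Delta\times\Delta$, the cost is lower semicontinuous. Therefore $U_a$ is lower semicontinuous, and the minimum over the compact set $\V$ is attained.

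\emph{The value.} Equation \eqref{eq:chain} gives ``$\ge$'' in \eqref{eq:value}. For the reverse inequality, fix $\nu\in\V$, $\delta>0$, a group that may change, and a coupling $\gamma$ with $\gamma_S=\nu$ and finite cost. Partition $\X$ into countably many cells on which each coordinate of $\log\eta$ varies by at most $\delta$. The measure $\gamma_X\ll P$ has no atoms. So on each cell $E$ there is a measurable map into $\Delta$ that carries $\gamma_X|_E$ to $\gamma(\cdot\times E)$.

Let $\tilde\eta$ be given by these maps, and let $\tilde P=\gamma_X$. The posterior law is then $\nu$. Comparing $\eta$ on each cell with its value at one point of that cell shows that the divergence is at most $G(\gamma)+2\delta$. In the affirmative case, the reference group contributes $U_{a_0}(\rho_{a_0})=0$. This proves \eqref{eq:value}.

\emph{The regular case.} Applying Lemma \ref{lem:one} to a minimizing $\nu$ gives an optimal distribution of the form \eqref{eq:form}. Suppose that two optimal distributions have couplings $(\gamma_a)$ and $(\gamma_a')$. The averages $\bar\gamma_a=(\gamma_a+\gamma'_a)/2$ have a common first marginal $\bar\nu\in\V$. By convexity and \eqref{eq:value},
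\[
U_a(\bar\nu)=G_a(\bar\gamma_a)=\tfrac12\big(G_a(\gamma_a)+G_a(\gamma_a')\big)\qquad\text{for every } a .
\]
Strict convexity of KL divergence shows that $\gamma_a$ and $\gamma_a'$ have the same $X$-marginal. For a group that may change, Lemma \ref{lem:one} shows that $\bar\gamma_a$ is concentrated on the graph of a function of $x$. Both couplings are concentrated on that graph, so they are equal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:market}]
Write $g_i=g_{s_i}$. Let $\gamma_S=\nu$ and $G(\gamma)<\infty$, and put $\phi_i(x)=\gamma(S=s_i\mid X=x)$. The measure $\gamma_i=\phi_i\gamma_X$ has mass $\nu_i$. The measure $\sigma_i=\phi_ie^{-\kl{s_i}{\eta}}P$ has mass $e^{-c(s_i)}\int\phi_i\,dg_i$. By the log-sum inequality,
\[
G(\gamma)=\sum_i\int\log\frac{d\gamma_i}{d\sigma_i}\,d\gamma_i
\ge\sum_i\nu_i\log\frac{\nu_ie^{c(s_i)}}{\int\phi_i\,dg_i}\ge C(\nu)+W(\nu).
\]
In \eqref{eq:sampler} the regions are disjoint, so $X$ determines $i$. Hence $\tilde\eta=s_i$ on $L_i$, and $\tilde P(L_i)=\nu_i$. On $L_i$ we have
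\[
\log\frac{d\tilde P}{dP}+\kl{s_i}{\eta}=c(s_i)+\log\nu_i-\log g_i(L_i).
\]
Integrating against $\tilde P$ and using \eqref{eq:chain} finishes the proof.
\end{proof}

\subsection{Learning the Regions from Samples}

We use Orlin's theorem \cite{orlin} in the following form. Given positive budgets $\omega_i$ and positive valuations $v_{il}$ for $n$ buyers and $N$ goods, a fractional allocation maximizing $\sum_i\omega_i\log\sum_l\phi_{il}v_{il}$ can be computed exactly with a number of arithmetic operations polynomial in $n$ and $N$.

Fix a group and distinct points $s_1,\dots,s_n$, and write $g_i=g_{s_i}$. Choose a sampling law $\bar g$ and a bound $K$ on the densities $v_i=dg_i/d\bar g$ as follows.
\begin{itemize}
\item In model (T), take $\bar g=\frac1n\sum_ig_i$ and $K=n$. The $v_i$ can be evaluated from $\eta$ and $c$.
\item In model (S), take $\bar g=P$ and $K=1/\beta$. This bound holds because $\min_y\eta_y\le e^{-\kl s\eta}\le1$. Here $v_i$ is known only up to the factor $e^{c(s_i)}$, but these factors cancel in the procedure below and in \eqref{eq:joint}.
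\end{itemize}

Let $0<\delta\le1/10$ and $\tau=\delta^2/n^2$. Draw $x_1,\dots,x_N$ independently from $\bar g$. For an allocation $(\phi_{il})$ of the sample, put
\[
\hat u_i(\phi)=\frac1N\sum_l\phi_{il}v_i(x_l),
\qquad
\hat W(\nu)=\min_{\phi\,:\,\phi_{il}\ge\delta/n}\;\sum_i\nu_i\log\frac1{\hat u_i(\phi)} .
\]
Given a probability vector $\hat\nu$, the \emph{partition procedure} has three steps.
\begin{enumerate}
\item Draw $\alpha$ uniformly from $[0,\delta/n]$ and set $v_i'=v_ie^{\alpha i\xi}$, so that $v_i\le v_i'\le e^\delta v_i$.
\item With budgets $\omega_i=\hat\nu_i+\tau$, maximize $\sum_i\omega_i\log u_i'$ over all allocations of the sample, where $u_i'=\frac1N\sum_l\phi_{il}v_i'(x_l)$.
\item Put $w_i=\omega_i/u_i'$. Let $L_i$ be the set of $x$ for which $i$ is the first maximizer of $j\mapsto w_jv_j'(x)$.
\end{enumerate}
Taking logarithms shows that these regions have the form \eqref{eq:regions}. Constants in $O(\cdot)$ are absolute.

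\begin{lemma}\label{lem:sample}
Let $0<p<1$. For some $N$ polynomial in $n,K,1/\delta,1/p$, each of the following holds with probability at least $1-p$.
\begin{enumerate}
\item[(a)] For a vector $\nu$ fixed in advance, $\hat W(\nu)\le W(\nu)+O(\delta)$.
\item[(b)] Simultaneously for all probability vectors $\nu,\hat\nu$ with $\|\nu-\hat\nu\|_\infty\le\tau$, the regions computed from $\hat\nu$ satisfy
\[
g_i(L_i)\ge\nu_i/4\quad\text{for all } i,
\qquad
\sum_i\nu_i\log\frac1{g_i(L_i)}\le\hat W(\nu)+O(\delta).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take an allocation $\phi$ whose value is within $\delta$ of $W(\nu)$, and let $\phi_i'=(1-\delta)\phi_i+\delta/n$. Then $\int\phi_i'\,dg_i\ge\delta/n\ge\tau$. By Hoeffding's inequality, with the required probability and for all $i$,
\[
\hat u_i(\phi')\ge\int\phi_i'\,dg_i-\delta\tau\ge(1-\delta)\int\phi_i'\,dg_i\ge(1-\delta)^2\int\phi_i\,dg_i .
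\]
The restriction of $\phi'$ to the sample is admissible for $\hat W$, which proves (a).

(b) \emph{Uniform convergence.} Condition on $\alpha$. For any positive weights $w$, the set $L_i$ is an intersection of $n-1$ threshold sets of the fixed functions $v_i'/v_j'$. These sets, together with $\X$, have at most $(N+1)^n$ different traces on $N$ points. By symmetrization and Massart's finite class lemma,
\[
\E\sup_L\Big|\frac1N\sum_lv_i(x_l)\mathbf 1_L(x_l)-g_i(L)\Big|\le2K\sqrt{\frac{2\log(2(N+1)^n)}N},
\]
where $L$ ranges over these sets. By Markov's inequality and a union bound, a polynomial $N$ makes all $n$ suprema at most $\delta\tau$ with probability at least $1-p$. We work on this event, and we also require $n^2K/N\le\delta\tau$.

\emph{Ties.} Almost surely the values $\xi(x_l)$ are distinct. For $i\ne j$ and $l\ne l'$, the ratio $v_i'/v_j'$ then agrees at $x_l$ and $x_{l'}$ for at most one $\alpha$. So almost surely, whatever the positive weights, each pair of buyers ties on at most one sample point. Thus at most $n^2$ sample points have more than one maximizer.

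\emph{Utilities.} The optimality conditions in step 2 say that $\phi_{il}>0$ only if $i$ maximizes $w_jv_j'(x_l)$. Hence, for each $i$,
\[
1+\delta\ge\sum_j\omega_j=\sum_jw_ju_j'=\frac1N\sum_l\max_jw_jv_j'(x_l)\ge w_i(1-\delta\tau).
\]
It follows that $u_i'\ge\omega_i/2\ge\tau/2$. At sample points without a tie we have $\phi_{il}=\mathbf 1_{L_i}(x_l)$, so $u_i'\le e^\delta(g_i(L_i)+2\delta\tau)$. Since $\omega_i\ge\nu_i$,
\[
g_i(L_i)\ge(1-5\delta)u_i'\ge\omega_i/4\ge\nu_i/4 .
\]

\emph{The objective.} Let $\hat u_i$ be the utilities of an allocation that attains $\hat W(\nu)$. They satisfy $\hat u_i\ge\delta/(2n)$. Using $g_i(L_i)\le1$, then the last display, and then optimality in step 2 together with $v_i'\ge v_i$, we get
\[
\sum_i\nu_i\log\frac1{g_i(L_i)}
\le\sum_i\omega_i\log\frac1{g_i(L_i)}
\le\sum_i\omega_i\log\frac1{u_i'}+O(\delta)
\le\sum_i\omega_i\log\frac1{\hat u_i}+O(\delta).
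\]
Since $0\le\omega_i-\nu_i\le2\tau$, the final sum is at most $\hat W(\nu)+2n\tau\log(2n/\delta)\le\hat W(\nu)+4\delta$.
\end{proof}

\subsection{Affirmative Action}

\begin{proof}[Proof of Theorem \ref{thm:affirmative}]
Let $\delta$ be a sufficiently small constant multiple of $\eps^2/k$. Choose an integer $J=O((k/\delta)\log(kM/\delta))$ such that $\zeta=e^{-J\delta}$ satisfies $\zeta(J+2)^kM\le\delta$. In particular $k\zeta\le\delta/2$.

\emph{The bins.} For $s\in\Delta$, round each coordinate down to the set $\{1,e^{-\delta},\dots,e^{-J\delta},0\}$, and call the result $s^-$. Then $s_y\le e^\delta s_y^-+\zeta$, and so $e^{-2\delta}\le\sum_ys_y^-\le1$. The vector $\hat s=s^-/\sum_ys_y^-$ therefore satisfies
\[
\hat s_y\le e^{2\delta}s_y,
\qquad
s_y\le e^\delta\hat s_y+\zeta,
\qquad
\|s-\hat s\|_1=O(\delta).
\]
Let $s_1,\dots,s_n$ be the distinct normalized nonzero grid vectors, so that $n\le(J+2)^k$. Let $B_i=\{s:\hat s=s_i\}$. Empty bins are harmless.

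The inequality $|1+\log u|\le u^{-1/2}$ on $(0,1]$ gives $|H(s)-H(\hat s)|\le2\sqrt{k\|s-\hat s\|_1}$. Since $H\le\log k$, for every positive $t\in\Delta$ we obtain
\begin{align}
\kl{\hat s}t&\le e^{2\delta}\,\kl st+O(\sqrt{k\delta}),\label{eq:down}\\
\kl st&\le e^\delta\,\kl{\hat s}t+\zeta\sum_y\log\frac1{t_y}+O(\sqrt{k\delta}).\label{eq:up}
\end{align}

\emph{The algorithm.} Estimate $\nu_i=\rho_{a_0}(B_i)$ by empirical frequencies $\hat\nu_i$. In model (T) we can sample from $P_{a_0}$, because it is the mixture of the tilted laws at the vertices $s$ of $\Delta$, with weights $e^{-c_{a_0}(s)}$. By Hoeffding's inequality, polynomially many samples give $\|\hat\nu-\nu\|_\infty\le\tau$ with probability at least $1-\eps/2$. For every $a\ne a_0$, run the partition procedure on $\hat\nu$, with $p=\eps/(4m)$. This algorithm is efficient. With probability at least $1-\eps$, the estimate and both parts of Lemma \ref{lem:sample} hold in all groups.

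\emph{The guarantee.} Fix $a\ne a_0$. Rounding the first coordinate of a coupling and applying \eqref{eq:down} gives
\[
U_a(\nu)\le e^{2\delta}U_a(\rho_{a_0})+O(\sqrt{k\delta}).
\]
Let $D_a'$ be defined by \eqref{eq:sampler}, with the true masses $\nu_i$ and the computed regions. By Proposition \ref{prop:market} and Lemma \ref{lem:sample},
\[
\KL{D_a'}{D_a}\le C_a(\nu)+W_a(\nu)+O(\delta)\le U_a(\nu)+O(\delta).
\]
The distribution $\tilde D_a$ has the same feature law as $D_a'$, and its posterior on $L_{ai}$ is $T_{ai}(x)\in B_i$. Its posterior law is $\sum_i\nu_i\rho_{a_0}(\cdot\mid B_i)=\rho_{a_0}$, so $\tilde D$ is exactly ideal.

Since $g_{a,s_i}(L_{ai})\ge\nu_i/4$, we have $\tilde P_a\le4\sum_ig_{a,s_i}$. By \eqref{eq:chain}, \eqref{eq:up} and \eqref{eq:M},
\[
\KL{\tilde D_a}{D_a}\le e^\delta\KL{D_a'}{D_a}+4\zeta nM+O(\sqrt{k\delta})
\le e^{3\delta}U_a(\rho_{a_0})+O(\sqrt{k\delta}).
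\]
Summing with weights $\pi_a$ and using \eqref{eq:value} proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
Let $f_a\in\mathcal F$ be as in Lemma \ref{lem:one}, and put $F_a(z)=f_a(0,z)$. Then $f_a(\log\eta_a)=\log\eta_{a,0}+F_a(z_a)$. Equation \eqref{eq:form} becomes $dP_a^*=e^{F_a(z_a)}\eta_{a,0}\,dP_a$ and $\eta_{a,1}^*=F_a'(z_a)$, which gives the stated weights.

Under $P_a^*$, the logit $z_a$ has the atomless law $e^{F_a}\lambda_a$. The nondecreasing map $F_a'$ carries this law to the law with quantile function $Q$. It therefore agrees almost everywhere with $Q$ composed with the distribution function of $e^{F_a}\lambda_a$.
\end{proof}

\subsection{Changing All Groups}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $\delta$ be a sufficiently small constant multiple of $\eps$, and let $\ell=\lceil k/\delta\rceil$. Let $s_1,\dots,s_n$ be the points of $\Delta$ whose coordinates are multiples of $1/\ell$, so that $n\le(\ell+1)^k$.

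\emph{The grid loses at most $\delta$.} Given $s\in\Delta$, let $S'$ be the empirical distribution of $\ell$ independent labels drawn from $s$. Then $\E S'=s$, so for every positive $t\in\Delta$,
\[
\E\,\kl{S'}t-\kl st=\E\,\kl{S'}s\le\sum_{y:\,s_y>0}\frac{\mathrm{Var}(S'_y)}{s_y}\le\frac{k-1}\ell\le\delta .
\]
Let $\nu^*$ minimize \eqref{eq:value}, and let $\nu'$ be its image under this random rounding. The mean is preserved, so $\nu'\in\V$. Applying the rounding to the first coordinate of a coupling shows that $U_a(\nu')\le U_a(\nu^*)+\delta$. By Proposition \ref{prop:market},
\begin{equation}\label{eq:grid}
\sum_a\pi_a\big(C_a(\nu')+W_a(\nu')\big)\le\OPT+\delta .
\end{equation}

\emph{The algorithm.} In each group, draw a sample as in Lemma \ref{lem:sample}, with $p=\eps/(2m)$. We use part (a) of that lemma for the fixed vector $\nu'$. Minimize
\begin{equation}\label{eq:joint}
\sum_a\pi_a\sum_i\nu_i\left(c_a(s_i)+\log\frac{\nu_i}{\hat u_{ai}(\phi_a)}\right)
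\end{equation}
over laws $\nu\in\V$ on the grid and sample allocations $\phi_a$ with all entries at least $\delta/n$.

The function $(\nu_i,u)\mapsto\nu_i\log(\nu_i/u)$ is jointly convex, and the feasible set is a rational polytope. Jensen's inequality and \eqref{eq:M} give $0\le c_a(s_i)\le M$. On the uniform convergence event in Lemma \ref{lem:sample}, we also have $\delta/(2n)\le\hat u_{ai}\le2$. So the objective is bounded in absolute value by $M+O(\log(n/\delta))$. The ellipsoid method \cite{gls} then finds a feasible point within $\delta$ of the minimum, in time polynomial in the size of the program and $\log(M/\delta)$.

Let $\nu$ be the law found. Run the partition procedure with $\hat\nu=\nu$ in every group.

\emph{The guarantee.} By Proposition \ref{prop:market}, every group of $\tilde D$ has posterior law exactly $\nu\in\V$. Applying Lemma \ref{lem:sample}(b), the choice of $\nu$, and then Lemma \ref{lem:sample}(a) with \eqref{eq:grid}, we get
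\begin{align*}
\KL{\tilde D}D&\le\sum_a\pi_a\big(C_a(\nu)+\hat W_a(\nu)\big)+O(\delta)\\
&\le\sum_a\pi_a\big(C_a(\nu')+\hat W_a(\nu')\big)+O(\delta)\le\OPT+O(\delta).
\end{align*}
Finally, rejection sampling in \eqref{eq:sampler} uses $\sum_i\nu_i/g_{a,s_i}(L_{ai})\le4n$ draws in expectation.
\end{proof}

\section{Proofs for Section \ref{sec:gaussian}}\label{app:gaussian}

\begin{proof}[Proof of Corollary \ref{cor:gaussian}]
Take $\xi(x)=1/(1+e^{-x_1})$. The law $g_{a,s}$ is Gaussian, with covariance $\Sigma_s=(\sum_ys_y\Sigma_{ya}^{-1})^{-1}$ and mean $\Sigma_s\sum_ys_y\Sigma_{ya}^{-1}\mu_{ya}$. So every call in model (T) takes polynomially many operations in $d$. Moreover $\|\Sigma_s\|\le\kappa$, and the mean has norm at most $\kappa^3$.

The density of $P_a$ is at most $(\kappa/2\pi)^{d/2}$, and $\det\Sigma_{ya}\le\kappa^d$. Hence
\[
\log\frac1{\eta_{a,y}(x)}\le(d+1)\log\kappa+\frac\kappa2\|x-\mu_{ya}\|^2 .
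\]
So \eqref{eq:M} holds with $M=O(kd\kappa^7)$, and $\log M=O(\log(kd\kappa))$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
(a) In each group the logit is a nonconstant polynomial, so its law has no atoms. By Theorem \ref{thm:structure} the optimum $D^*$ is unique. It suffices to show that $D^*$ is not Gaussian, so suppose that it is.

In group $0$, let $z$ be the logit, and let $p_y$ and $p_y^*$ be the joint densities of $(X,Y=y)$ under $D$ and $D^*$. Then $p_y^*=e^{h_y}p_y$ for polynomials $h_0,h_1$. By Corollary \ref{cor:binary}, almost everywhere,
\[
e^{F(z)}=e^{h_0}+e^{h_1+z},
\qquad
F'(z)e^{F(z)}=e^{h_1+z}.
\]
The first identity holds everywhere by continuity. Differentiate it in $x$ and substitute the second. This gives
\[
\nabla h_0=-e^{z^*}\nabla h_1,\qquad\text{where } z^*=z+h_1-h_0,
\]
almost everywhere, and then everywhere by continuity.

The polynomial $z^*$ is the new logit. It is nonconstant, because it has the same law as the logit of group $1$. The exponential of a nonconstant polynomial is not a rational function, so $\nabla h_1=0$ and then $\nabla h_0=0$. The base rates of $D^*$ equal those of $D$, which forces $h_0=h_1=0$. Thus $D^*=D$, contrary to the assumption that $D$ is not ideal.

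(b) Fix $c>0$ and put $\sigma=e^{c/\sqrt d}$. Give each pair of label and group probability $1/4$. Let the classes $0$ and $1$ be
\[
\text{group }0:\ \ \Nor(0,I_d),\ \Nor(0,\sigma^2I_d);
\qquad
\text{group }1:\ \ \Nor(0,I_d),\ \Nor(\sqrt2\,c\,e_1,I_d).
\]
In group $1$, the logit has law $\Nor(-c^2,2c^2)$ in class $0$ and $\Nor(c^2,2c^2)$ in class $1$. In group $0$, the logit is $z(x)=\frac12(1-\sigma^{-2})\|x\|^2-c\sqrt d$, which in each class is an affine function of a $\chi^2_d$ variable. As $d\to\infty$, its class means tend to $-c^2$ and $c^2$, and its class variances tend to $2c^2$.

By the central limit theorem, the law of $z(X)$ converges to the law of the logit in group $1$, and the second moments converge too. So $X\sim P_0$ can be coupled with a variable $Z$, distributed as the logit in group $1$, in such a way that $\E(z(X)-Z)^2\to0$. The divergence between two Bernoulli laws with logits $u,u'$ is at most $(u-u')^2/8$, because the second derivative of $\log(1+e^u)$ is at most $1/4$. Therefore
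\[
\OPT=\tfrac12U_0(\rho_1)\le\tfrac1{16}\E(z(X)-Z)^2\longrightarrow0 .
\]

Now let $\tilde D$ be feasible and Gaussian, with finite divergence. Its base rates are $1/2$, and its logit in group $0$ is normally distributed given $Y=0$. A quadratic polynomial in a nondegenerate Gaussian vector has an everywhere finite moment generating function only if its quadratic part vanishes. So both classes of group $0$ have the same covariance $\Sigma$ under $\tilde D$. Dropping the nonnegative terms that involve the means gives
\[
\KL{\tilde D}D\ge\frac18\Big((1+\sigma^{-2})\operatorname{tr}\Sigma-2d-2\log\det\Sigma+2d\log\sigma\Big).
\]
The right side is smallest at $\Sigma=2(1+\sigma^{-2})^{-1}I_d$, where it equals $\frac d4\log\cosh(c/\sqrt d)$. This tends to $c^2/8$. Choose $c$ with $c^2/8>K$, and then take $d$ large.
\end{proof}

\end{document}
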